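# NO COMPUTABLE BOUND FOR THE FINITE TERMINATION OF THE NG–QI–ZHOU METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Ng, Qi, and Zhou (2009) for the largest eigenvalue of an irreducible nonnegative tensor stops when its lower and upper bounds coincide. We ask how late this can happen, in exact arithmetic and over all positive real starting vectors. For a symmetric matrix the method stops after one step or never. We prove that, for each fixed order $m\ge3$ and dimension $n\ge116$, it is undecidable whether the terminating runs on a symmetric tensor with positive integer entries have bounded length. Among the tensors for which a bound exists, no computable function of the entries provides one. When the dimension is part of the input, deciding termination from a given rational vector is PSPACE-hard. In contrast, if the method stops on a set of starting vectors of positive measure, then it stops from every starting vector within $n-1$ steps.

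**Key words.** nonnegative tensor, iterative method, finite termination, undecidability, higher-order Markov chains

**AMS subject classifications.** 15A18, 15A69, 65F15, 03D35

## 1. Introduction.

Let $\mathcal A=(A_{i_1\dots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n\ge2$. For $x\in\mathbb R^n$, write

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^nA_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},$$

and let $x^{[\alpha]}$ denote the entrywise power. The tensor is *symmetric* if its entries are invariant under permutations of the indices. It is *irreducible* if every nonempty proper subset $I\subset\{1,\dots,n\}$ admits a nonzero entry with $i_1\in I$ and $i_2,\dots,i_m\notin I$. Put

$$d=m-1,\qquad \sigma(x)=x_1+\dots+x_n,\qquad \Delta=\{x>0:\sigma(x)=1\}.$$

For irreducible $\mathcal A$, Ng, Qi, and Zhou [13] extended Collatz's matrix method by iterating

$$x^{(k+1)}=F(x^{(k)}),\qquad F(x)=\frac{(\mathcal Ax^{m-1})^{[1/d]}}{\sigma\big((\mathcal Ax^{m-1})^{[1/d]}\big)}.\tag{1.1}$$

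Since $\mathcal Ax^{m-1}>0$ for $x>0$ [13, Lemma 2.2], $F$ is a real analytic map of $\Delta$ into itself.

THEOREM 1.1 (see [4, 5]). *An irreducible nonnegative tensor has exactly one vector $u\in\Delta$ such that $\mathcal Au^{m-1}=\lambda_0u^{[d]}$ for some $\lambda_0>0$. If the tensor is positive, then $F^k(x)\to u$ for every $x\in\Delta$.*

At each step $k\ge1$ the method encloses $\lambda_0$ between the smallest and the largest of the ratios $(\mathcal A(x^{(k)})^{m-1})_i/(x_i^{(k)})^d$. It stops when these agree, that is, when $x^{(k)}=u$. Accordingly, Theorem 2.5 of [13] has two alternatives: finite termination, or two infinite sequences of bounds. The second alternative is well understood; see [5, 7, 9] for convergence and linear rates. Our subject is the first. *After how many unsuccessful steps can we conclude that the method will never stop?*

DEFINITION 1.2. *For a map $G$ with a distinguished fixed point $o$, let $\tau_G(z)$ be the least $k\ge0$ with $G^k(z)=o$, and let $\tau_G(z)=\infty$ if there is none. Let $\nu(G)$ be the supremum of the finite values of $\tau_G$. The* stopping index *of $\mathcal A$ is $\nu(\mathcal A)=\nu(F)$, with $o=u$.*

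Write $\tau=\tau_F$ and $Z_k=\{x\in\Delta:\tau(x)\le k\}$. Each application of $F$ lowers a finite positive value of $\tau$ by one. Hence

$$\nu(\mathcal A)\le k\quad\Longleftrightarrow\quad Z_k=Z_{k+1}.\tag{1.2}$$

For matrices $\nu\le n-1$, and for symmetric matrices $\nu\le1$. Our main result, Theorem 4.5, says that for fixed $m\ge3$ and $n\ge116$ the finiteness of $\nu$ is undecidable, and its finite values have no computable bound. This holds already for symmetric tensors with positive integer entries whose eigenvector $u$ is uniform. The method converges quadratically on all the tensors in the proof.

We know of no earlier study of the stopping index of a tensor. Hillar and Lim [8] proved hardness results for many problems on general tensors, but the closest work comes from dynamics.

- Reachability is undecidable for piecewise affine maps [10]. Varonka and Watanabe [16] found decidable cases of reaching the fixed point of a Bellman operator, which is monotone and piecewise affine.
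- For polynomial maps, Bell [1] proved it undecidable whether some iterate of one subvariety meets another. Moosbrugger [12] proved it undecidable whether a coordinate of an orbit stays nonnegative.
- The stabilization in (1.2) is a real analogue of the preimages question in arithmetic dynamics [2]. That question has a positive answer for fixed points of surjective morphisms of projective varieties over number fields [11].

These results do not cover (1.1) for a positive tensor. Here the map is analytic, all orbits have the same limit, that limit is the only target, and the starting vector is unrestricted.

Section 2 shows how much of the matrix bound survives. Section 3 constructs symmetric positive tensors with prescribed dynamics and proves PSPACE-hardness for a given starting vector. The main theorem is proved in section 4 and carried over to higher-order Markov chains in section 5. Section 6 records what remains open.

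## 2. Bounds on the stopping index.

We begin with the matrix case, which is elementary.

LEMMA 2.1. *An irreducible nonnegative matrix $B$ has $\nu(B)\le n-1$. If it is symmetric, then $\nu(B)\le1$.*

*Proof.* The vector $B^kx$ is a multiple of $u$ if and only if $x\in\mathbb Ru+\ker B^k$. Since $B$ has a nonzero eigenvalue, these kernels are constant from $k=n-1$ on. If $B$ is symmetric, they are constant from $k=1$ on. $\square$

For tensors the bound $n-1$ holds whenever termination has positive probability.

THEOREM 2.2. *Let $\mathcal A$ be irreducible and nonnegative. Either $\tau(x)=\infty$ for almost every $x\in\Delta$, or $\tau(x)\le n-1$ for every $x\in\Delta$. The number $n-1$ is best possible for all $m,n\ge2$.*

*Proof.* If the first alternative fails, some $Z_k$ has positive measure. By analyticity, $F^k\equiv u$.

We now use the standard argument with chains of prime ideals. Let $\mathcal O$ be the ring of germs at $u$ of real analytic functions on $\Delta$. It is an integral domain of Krull dimension $n-1$. The ideals

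$$I_j=\{f\in\mathcal O:f\circ F^j=0\}$$

are prime and increasing, and $I_{j+1}=\{f:f\circ F\in I_j\}$. Thus, once two consecutive ideals agree, all later ones agree. At most $n-1$ inclusions are strict, so $I_k\subset I_{n-1}$. The components of $x-u$ belong to $I_k$. Hence $F^{n-1}\equiv u$ near $u$, and therefore on $\Delta$.

For sharpness, let $\mathbf 1=[1,\dots,1]^T$. Choose a matrix $J$ that annihilates $\mathbf 1$ and acts on $\mathbf 1^\perp$ as a single nilpotent Jordan block. For small $\varepsilon>0$ the matrix $B=\mathbf 1\mathbf 1^T+\varepsilon J$ is positive, and its iteration has $\tau=n-1$ almost everywhere. The tensor with $A_{ij\dots j}=B_{ij}$ and all other entries zero is irreducible. Its vectors $(x^{(k)})^{[d]}$ follow the iteration of $B$, up to scaling. $\square$

PROPOSITION 2.3. *If $\mathcal A$ is positive and $u$ is isolated in $F^{-1}(u)$, then $\nu(\mathcal A)<\infty$. Every positive tensor of dimension $2$ has a finite stopping index.*

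*Proof.* The set $F(\Delta)$ lies in a compact subset of $\Delta$. By monotonicity and homogeneity of $x\mapsto\mathcal Ax^{m-1}$, the quantity $\max_i(x_i/u_i)/\min_i(x_i/u_i)$ does not increase along orbits. Theorem 1.1 and Dini's theorem therefore give $F^k\to u$ uniformly on $\Delta$. For large $k$, the set $F^k(\Delta)$ then contains no point of $F^{-1}(u)$ other than $u$, so $Z_{k+1}=Z_k$.

If $n=2$, then $F$ is analytic on an interval. Either it is constant, or $u$ is isolated in $F^{-1}(u)$. $\square$

In dimension $3$ the index can be infinite.

*Example* 1. Let $m=n=3$ and

$$A(1,:,:)=\begin{pmatrix}6&3&3\\4&4&4\\2&5&5\end{pmatrix},\quad A(2,:,:)=\begin{pmatrix}5&6&1\\4&4&4\\3&2&7\end{pmatrix},\quad A(3,:,:)=\begin{pmatrix}4&4&4\\4&4&4\\4&4&4\end{pmatrix}.$$

We show that the vectors from which the method stops form a dense set of measure zero, and that $\nu(\mathcal A)=\infty$.

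Use the coordinates $z_i=x_i-x_3$, $i=1,2$, on $\Delta$. Then

$$\mathcal Ax^2=[\,4+z_1(2z_1-z_2),\ 4+z_1(z_1+2z_2),\ 4\,]^T.$$

Hence $F$ becomes $z\mapsto z_1D(z)R_\alpha z$. Here $R_\alpha$ is the rotation by $\alpha=\arctan\frac12$, the matrix $D(z)$ is diagonal with positive analytic entries, and $D(0)$ is scalar. The number $\alpha/\pi$ is irrational because $e^{2\mathrm i\alpha}=(3+4\mathrm i)/5$ is not an algebraic integer.

Take polar coordinates $(r,\theta)$, with $r$ of either sign. They range over a connected open set $\Omega\subset\mathbb R^2$, on which $F$ lifts to

$$(r,\theta)\mapsto\big(r^2g(r,\theta)\cos\theta,\ \theta+\alpha+\psi(r,\theta)\big).$$

The functions $g>0$ and $\psi$ are analytic and periodic in $\theta$, and $\psi(0,\theta)=0$. Denote the iterates by $(r_k,\theta_k)$.

For complex $(r,\theta)$ with $|r|$ and $|\operatorname{Im}\theta|$ small, we have $r_1=O(r^2)$ and $\psi=O(r)$ uniformly. Thus $\Theta=\lim_k(\theta_k-k\alpha)$ exists uniformly on a smaller region of this form, and it is holomorphic there. Every real orbit enters that region by Theorem 1.1. Therefore $\Theta$ exists and is analytic on $\Omega$. Since $\Theta(0,\theta)=\theta$, it is not constant on any disc in $\Omega$.

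Choose two points of a disc with different values of $\Theta$. The multiples of $\alpha$ are dense modulo $\pi$, so for some large $k$ an odd multiple of $\pi/2$ lies between the two values of $\theta_k$. Then $\cos\theta_k=0$, and hence $r_{k+1}=0$, somewhere in the disc. Thus $\bigcup_kZ_k$ is dense.

Finally, $\cos j\alpha\ne0$ for all $j$. For any fixed $k$ we therefore have $r_k\ne0$ when $\theta=0$ and $r\neq0$ is small. So no $Z_k$ equals $\Delta$, and their union has measure zero by Theorem 2.2. Each $Z_k$ is closed in $\Delta$ and the union is dense, so $\nu(\mathcal A)=\infty$.

## 3. A class of symmetric positive tensors.

From now on $m\ge3$. Let $c$ be a nonzero cubic form in $N$ variables with integer coefficients, and let $|c|$ be the sum of their absolute values. For $n\ge2N$ put

$$\delta(x)=(x_i-x_{N+i})_{1\le i\le N},\qquad K=(m+9)|c|.$$

Define a tensor $\mathcal A_c$ by

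$$A_{i_1\dots i_m}=(m-1)!\,K+\frac{\partial^m}{\partial x_{i_1}\cdots\partial x_{i_m}}\Big[\sigma(x)^{m-3}c(\delta(x))\Big].\tag{3.1}$$

Each monomial of $c$ contributes a product of $m$ linear forms with coefficients in $\{0,\pm1\}$. The derivative is therefore an integer of absolute value at most $m!\,|c|$. Hence $\mathcal A_c$ is symmetric and has positive integer entries.

Let $U_N=\{z\in\mathbb R^N:\|z\|_1<1\}$. We have $\delta(\Delta)=U_N$. Indeed, given $z\in U_N$, list its positive and negative parts, pad with zeros, and add $(1-\|z\|_1)/n$ to every entry. This preimage is rational when $z$ is rational.

We shall use the function

$$\chi(a)=(1+a)^{1/d}-(1-a)^{1/d}=2\sum_{j\text{ odd}}\binom{1/d}{j}a^j .$$

All coefficients in this series are positive, because $0<1/d<1$. Consequently,

$$\frac{\chi(a)}a\quad\text{and}\quad\frac{\chi(2a)-2\chi(a)}{a^3}\quad\text{are positive and analytic for }|a|<\tfrac12.\tag{3.2}$$

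For all maps of unit balls below, the distinguished fixed point is $0$.

LEMMA 3.1. *The tensor $\mathcal A_c$ has $u=\mathbf 1/n$. There are positive analytic functions $\rho,W$ on $U_N$, with $\|\nabla c\|_1\le W/4$, such that the map*

$$G(z)_i=\rho(z)\,\chi\big(\partial_ic(z)/W(z)\big)\tag{3.3}$$

*has the following properties:*

(1) $\|G(z)\|_1\le\frac12\|z\|_1^2$;

(2) *for $x\in\Delta$ and $k\ge1$, $F^k(x)=u$ if and only if $G^k(\delta(x))=0$.*

*Proof.* Let $x\in\Delta$ and $z=\delta(x)$. Put $W=K+(m-3)c(z)$ and $a=\nabla c(z)/W$. Since $W\ge12|c|$ and $\|\nabla c(z)\|_1\le3|c|\,\|z\|_1^2$, we have $\|a\|_1\le\frac14\|z\|_1^2$. By (3.1),

$$\mathcal A_cx^{m-1}=(m-1)!\,\Big(K\mathbf 1+\nabla\big[\sigma^{m-3}\,(c\circ\delta)\big](x)\Big),$$

which equals

$$(m-1)!\,W\,[\,1+a_1,\dots,1+a_N,\ 1-a_1,\dots,1-a_N,\ 1,\dots,1\,]^T.\tag{3.4}$$

Taking $z=0$ shows that $u=\mathbf 1/n$. Define $\rho$ by

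$$\rho^{-1}=n-2N+\sum_{i=1}^N\big[(1+a_i)^{1/d}+(1-a_i)^{1/d}\big].$$

Then $\delta\circ F=G\circ\delta$. Moreover, $F(x)=u$ and $G(z)=0$ are both equivalent to $a=0$. This proves (2). Assertion (1) follows from $\rho\le1$ and $|\chi(a_i)|\le2|a_i|$. $\square$

Symmetry forces a gradient to appear in (3.3). The next lemma places two arbitrary quadratic maps inside one gradient and excludes all unintended terminating orbits.

Let $Q_1:\mathbb R^{N_1}\to\mathbb R^{N_2}$ and $Q_2:\mathbb R^{N_2}\to\mathbb R^{N_1}$ be homogeneous quadratic maps with integer coefficients. Write

$$z=(\xi,\eta,p,w)\in\mathbb R^{N_1}\times\mathbb R^{N_2}\times\mathbb R^{N_1+N_2-1}\times\mathbb R,$$

so that $N=2(N_1+N_2)$. Let $(\xi*\eta)_k=\sum_{i+j=k+1}\xi_i\eta_j$, and set

$$c(z)=\langle Q_1(\xi),\eta\rangle+\langle Q_2(\eta),\xi\rangle+\langle p,\xi*\eta\rangle+w\|p\|_2^2+w^3.\tag{3.5}$$

LEMMA 3.2. *For the form (3.5),*

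$$\nabla c(\xi,0,0,0)=(0,Q_1(\xi),0,0),\qquad \nabla c(0,\eta,0,0)=(Q_2(\eta),0,0,0).\tag{3.6}$$

*Thus $G^2(\xi,0,0,0)=(H(\xi),0,0,0)$ for a map $H$ of $U_{N_1}$ with $\|H(\xi)\|_1\le\frac14\|\xi\|_1$. Moreover, $\nu(\mathcal A_c)=\infty$ if and only if $\nu(H)=\infty$.*

*Proof.* Differentiation gives (3.6). The existence of $H$ and its bound follow from Lemma 3.1.

We claim that $\tau_G(z)<\infty$ implies $p=0$, $w=0$, and $\xi*\eta=0$. This is clear for $z=0$. If it holds for $G(z)$, then (3.3) gives

$$0=\partial_wc(z)=\|p\|_2^2+3w^2,\qquad 0=\nabla_pc(z)=\xi*\eta+2wp,$$

so it holds for $z$. The claim follows by induction on $\tau_G(z)$.

The operation $*$ is multiplication of polynomials, so $\xi*\eta=0$ means that $\xi=0$ or $\eta=0$. Hence, if $\tau_G(z)=k<\infty$, one of $z$ and $G(z)$ has the form $(\tilde\xi,0,0,0)$, and $(k-1)/2\le\tau_H(\tilde\xi)<\infty$. Conversely, $\tau_H(\xi)=k$ gives $2k-1\le\tau_G(\xi,0,0,0)\le2k$. So $\nu(G)$ and $\nu(H)$ are infinite together. By Lemma 3.1(2) and $\delta(\Delta)=U_N$, the same is true of $\nu(G)$ and $\nu(\mathcal A_c)$. $\square$

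Our first application concerns a single run.

THEOREM 3.3. *Fix $m\ge3$. The following problem is PSPACE-hard: given a symmetric tensor of order $m$ and arbitrary dimension with positive integer entries, and a rational $x\in\Delta$, decide whether $\tau(x)<\infty$.*

*Proof.* Take a deterministic polynomial-space machine and an input. Build a Boolean circuit of polynomial size that performs one step of the machine. Encode configurations so that their first bit is $1$ until acceptance and $0$ afterwards. Insert identity gates so that the circuit has depth $D$ and each gate reads at most two gates of the preceding layer. Identify the output layer with the input layer.

Put the initial configuration in the input layer, and fill the other layers with the values computed from it. Call this state $b^0\in\{0,1\}^r$, listing the input layer first. Let $\beta$ update all gates simultaneously. At time $k$ the input layer holds configuration number $\lceil k/D\rceil$. Thus the machine accepts if and only if $\beta^k(b^0)_1=0$ for some $k\ge1$.

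A Boolean function of two bits is an integer polynomial of degree at most two. Homogenizing gives a quadratic map $\tilde\beta$ with $\tilde\beta(t,tb)=t^2\beta(b)$ for $b\in\{0,1\}^r$. In (3.5) take

$$Q_1(t,y)=(t^2,\tilde\beta(t,y)),\qquad Q_2(T,Y)=(Y_1T,\,Y_1Y).$$

By (3.3), if $\nabla c(z)$ is a positive multiple of a zero-one vector, then $G(z)$ is a positive multiple of the same vector. Hence $H$ sends a positive multiple of $(1,b)$ to a positive multiple of $\beta(b)_1\cdot(1,\beta(b))$.

Choose a rational $x\in\Delta$ with $\delta(x)=\big((1,b^0)/(r+2),0,0,0\big)$. Then $\tau(x)<\infty$ exactly when the machine accepts. For fixed $m$, both $x$ and $\mathcal A_c$ with $n=2N$ are computable in polynomial time. $\square$

If symmetry is not required, the starting vector may be fixed as $\mathbf 1/n$. Replace each entry by $x_{i_1}^{-d}A_{i_1\dots i_m}x_{i_2}\cdots x_{i_m}$ and clear denominators. Up to normalization, the new iterates are the old ones divided entrywise by $x$.

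## 4. Undecidability.

We shall make terminating orbits, read backwards from their last step, spell out partial solutions of an infinite Post correspondence problem. The roots in (1.1) perturb every step of this computation. The construction makes the perturbations vanish as the orbit approaches $u$, and the last steps of a long orbit are necessarily close to $u$.

An *instance* consists of eight pairs $(g_i,h_i)$, $0\le i\le7$, of finite words. For a word $\omega=i_1\cdots i_k$ of indices, put $g(\omega)=g_{i_1}\cdots g_{i_k}$, and define $h(\omega)$ likewise. Call $\omega$ *admissible* if one of $g(\omega)$ and $h(\omega)$ is a prefix of the other. An *infinite solution* is an infinite sequence of indices all of whose finite prefixes are admissible.

THEOREM 4.1 (see [6]). *It is undecidable whether an instance with eight pairs has an infinite solution.*

Coding letters by blocks of equal length, we may take the alphabet to be $\{-1,1\}$. We may also assume that no pair consists of two empty words, since such a pair gives a solution at once. Prefixes of admissible words are admissible. By König's lemma, an infinite solution exists if and only if there are admissible words of every length.

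We encode concatenation by matrices, an idea of Paterson [14] that was applied to infinite solutions in [3]. For a word $a=a_1\cdots a_k$ let $[a]=\sum_ja_j10^{-j}$ and $|a|=k$. Set

$$v(\omega)=\begin{pmatrix}[g(\omega)]-[h(\omega)]\\10^{-|g(\omega)|}\\10^{-|h(\omega)|}\end{pmatrix},\qquad M_i=\begin{pmatrix}1&[g_i]&-[h_i]\\0&10^{-|g_i|}&0\\0&0&10^{-|h_i|}\end{pmatrix}.$$

Then $v(\omega i)=M_iv(\omega)$, and every $M_i^{-1}$ is an integer matrix. The empty word gives $v_0=[0,1,1]^T$, and no other word gives $v_0$. Let $q(y)=y_2^2+y_3^2-y_1^2$.

LEMMA 4.2. *If $\omega$ is admissible, then $q(v(\omega))>0$. Otherwise $q(v(\omega))<0$.*

*Proof.* Let $y=v(\omega)$ and $\mu=\max(y_2,y_3)$. If $\omega$ is admissible, then $|y_1|\le\mu/9$. Otherwise the two words first differ at a position $j$ with $10^{-j}\ge\mu$. In that case $|y_1|\ge(2-\frac29)10^{-j}>\sqrt2\,\mu$. $\square$

We now specify $Q_1$ and $Q_2$. Write

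$$\xi=(t,y,b,s)\in\mathbb R\times\mathbb R^3\times\mathbb R^7\times\mathbb R^2.$$

The variable $t$ is a scale, $y/t$ will approximate $v(\omega)$, $b/t$ will select an index, and $s$ will enforce two inequalities. Let $e_1,\dots,e_7$ be the unit vectors of $\mathbb R^7$, and let $e_0=0$. Put

$$M(t,b)=tM_0^{-1}+\sum_{i=1}^7b_i(M_i^{-1}-M_0^{-1}),\qquad \ell(\xi)=\|y-tv_0\|_2^2,$$

$$C(\xi)=\big(b_1(b_1-t),\ \dots,\ b_7(b_7-t),\ \ s_1^2-q(y),\ \ s_2^2-3t^2+2\|b\|_2^2\big)\in\mathbb R^9.$$

Thus $M(1,e_i)=M_i^{-1}$ for $0\le i\le7$. For $\eta=(T,Y,V,R,L,L')$, with $Y\in\mathbb R^3$, $V\in\mathbb R^9$, and the other entries scalar, define

$$Q_1(\xi)=\big(t^2,\ M(t,b)y,\ C(\xi),\ \|\xi\|_2^2,\ \ell(\xi),\ 2\ell(\xi)\big),$$

$$Q_2(\eta)=\big((L'-2L)T,\ (L'-2L)Y,\ RV\big).$$

Here $N_1=13$ and $N_2=16$. Thus $N=58$, and $\mathcal A_c$ is defined for every $n\ge116$.

Let us compute the map $H$ of Lemma 3.2. By (3.2) and (3.3), each $G_i$ equals $\partial_ic$ times a positive analytic function. These functions all have the same value at $0$. After one application of $G$ to $(\xi,0,0,0)$, we also have

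$$L'-2L=\rho\,\big[\chi(2\ell/W)-2\chi(\ell/W)\big].$$

By (3.2), this is $\ell^3$ times a positive analytic function. Applying $G$ once more gives

$$H(\xi)=E(\xi)P(\xi),\qquad P(\xi)=\big(\ell^3t^2,\ \ \ell^3M(t,b)y,\ \ \|\xi\|_2^2\,C(\xi)\big),\tag{4.1}$$

where $E$ is diagonal with positive analytic entries on $U_{13}$, and

$$E(0)=\operatorname{diag}(\kappa_1I_4,\ \kappa_2I_9),\qquad\kappa_1,\kappa_2>0.\tag{4.2}$$

The first four components of $P$ have degree $8$, and the last nine have degree $4$. This difference will force the constraints $C=0$ to hold in the limit.

We say that a sequence of points $(t,y,b,s)\in U_{13}$ *represents* $\omega$ if it tends to $0$, every term has $t\ne0$, the vectors $y/t$ tend to $v(\omega)$, and the vectors $(b,s)/t$ are bounded. In the next two proofs the sequence index is suppressed.

LEMMA 4.3. *Suppose that $\xi^{(j)}\to0$ and that $H(\xi^{(j)})$ represents $\omega$. Then there is an index $i$ such that $\omega i$ is admissible and a subsequence of $\xi^{(j)}$ represents $\omega i$.*

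*Proof.* Write $H(\xi)=(t',y',b',s')$. Since $t'\ne0$, (4.1) gives $t\ne0$ and $\ell\ne0$. Put $\hat\xi=\xi/t=(1,\hat y,\hat b,\hat s)$. Divide the components of (4.1) by the first one. By (4.2),

$$M(1,\hat b)\hat y=(I+o(1))\frac{y'}{t'}\longrightarrow v(\omega).\tag{4.3}$$

Also, since $\ell=O(\|\xi\|_2^2)$,

$$\|C(\hat\xi)\|_2=O\!\left(\frac{\ell^3}{\|\xi\|_2^2}\right)\frac{\|(b',s')\|_2}{|t'|}\longrightarrow0.\tag{4.4}$$

The first seven components of $C$ show that, along a subsequence, $\hat b\to b^*\in\{0,1\}^7$. The last component gives $\hat s_2^2\to3-2\|b^*\|_2^2$. This limit is nonnegative, so $b^*=e_i$ for some $0\le i\le7$.

Now $M(1,\hat b)\to M_i^{-1}$, and (4.3) yields $\hat y\to M_iv(\omega)=v(\omega i)$. The eighth component of $C$ gives $\hat s_1^2\to q(v(\omega i))$. Thus $\hat s$ is bounded and $q(v(\omega i))\ge0$. By Lemma 4.2, $\omega i$ is admissible. $\square$

LEMMA 4.4. *Suppose that a sequence with positive first coordinates represents $\omega$, and that $\omega i$ is admissible. Then all but finitely many of its terms have preimages under $H$ which have positive first coordinates and form a sequence representing $\omega i$.*

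*Proof.* Let $(t',y',b',s')$ be the given sequence, and put $\varepsilon=(t')^{1/8}$. We seek preimages of the form $\varepsilon\zeta$. By homogeneity, the required equation is

$$E(\varepsilon\zeta)P(\zeta)=\Big(1,\ \frac{y'}{t'},\ \varepsilon^4\frac{(b',s')}{t'}\Big).\tag{4.5}$$

Along the sequence, $\varepsilon\to0$ and the right side tends to $(1,v(\omega),0)$.

Let $v=v(\omega i)$. Then $v\ne v_0$ and $q(v)>0$. Define $\theta>0$ by $\kappa_1\theta^8\|v-v_0\|_2^6=1$, and put

$$\zeta^*=\theta\Big(1,\ v,\ e_i,\ \sqrt{q(v)},\ \sqrt{3-2\|e_i\|_2^2}\Big).$$

We have $C(\zeta^*)=0$ and $E(0)P(\zeta^*)=(1,M_i^{-1}v,0)=(1,v(\omega),0)$.

We claim that the Jacobian of $P$ is nonsingular at $\zeta^*$. In the source, use the local coordinates $(t,\hat y,\hat b,\hat s)$, where $\zeta=t\hat\zeta$ and $\hat\zeta=(1,\hat y,\hat b,\hat s)$. In the target, divide components two to four by the first. Then $P$ takes the form

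$$\big(t^8\|\hat y-v_0\|_2^6,\quad M(1,\hat b)\hat y,\quad t^4\|\hat\zeta\|_2^2\,C(\hat\zeta)\big).$$

Consider a vector in the kernel of the Jacobian. Since $C(\zeta^*)=0$, it is annihilated by the differential of $C(\hat\zeta)$. Its $\hat b$-part vanishes because $2\hat b_k-1=\pm1$ for every $k$. Its $\hat y$-part then vanishes because $M(1,e_i)$ is invertible. Its $\hat s$-part vanishes because $\hat s_1,\hat s_2\ne0$. Finally, its $t$-part vanishes because $v\ne v_0$. This proves the claim.

The left side of (4.5) is analytic in $(\varepsilon,\zeta)$ near $(0,\zeta^*)$. By the implicit function theorem, (4.5) has a solution for all sufficiently late terms, and these solutions tend to $\zeta^*$. The points $\varepsilon\zeta$ have the required properties. $\square$

We can now prove the main theorem.

THEOREM 4.5. *Fix $m\ge3$ and $n\ge116$. Let $\mathcal S$ be the set of symmetric tensors of order $m$ and dimension $n$ with positive integer entries and $u=\mathbf 1/n$.*

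(1) *No algorithm decides, given $\mathcal A\in\mathcal S$, whether $\nu(\mathcal A)<\infty$.*

(2) *There is no computable function $f:\mathcal S\to\mathbb N$ such that $\nu(\mathcal A)\le f(\mathcal A)$ whenever $\nu(\mathcal A)<\infty$.*

*Proof.* The tensor $\mathcal A_c\in\mathcal S$ is computable from the instance. By Theorem 4.1 and Lemma 3.2, assertion (1) follows once we show that $\nu(H)=\infty$ if and only if the instance has an infinite solution.

Suppose that it has one. For large $j$, the nonzero points

$$j^{-1}\big(1,\ v_0,\ 0,\ \sqrt2,\ \sqrt3\big)$$

lie in $U_{13}$ and represent the empty word. They satisfy $\ell=0$ and $C=0$, so $\tau_H=1$ at each of them. Applying Lemma 4.4 along the first $k$ indices of the solution produces points with $\tau_H=k+1$. Hence $\nu(H)=\infty$.

Conversely, suppose that $\nu(H)=\infty$. For each $j\ge2$ choose a point with $\tau_H=j$. For $1\le k\le j$, let $\xi_k^{(j)}$ be the point of its orbit with $\tau_H=k$. Then $H(\xi_{k+1}^{(j)})=\xi_k^{(j)}$ for $k<j$, and

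$$\|\xi_k^{(j)}\|_1\le4^{k-j}.\tag{4.6}$$

We first show that $\xi_1^{(j)}$ represents the empty word. Write $\xi=\xi_1^{(j)}=(t,y,b,s)$. Since $\xi\ne0$ and $H(\xi)=0$, we have $C(\xi)=0$.

Assume that $t=0$. Then $C(\xi)=0$ gives $b=0$ and $s_2=0$. Also $y\ne0$, since otherwise $s_1=0$ and $\xi=0$. Now $\xi=H(\tilde\xi)$, where $\tilde\xi=\xi_2^{(j)}=(\tilde t,\tilde y,\tilde b,\tilde s)\neq0$. By (4.1), $y\ne0$ implies $\ell(\tilde\xi)\ne0$. Then $t=0$ implies $\tilde t=0$, and $b=0$ implies $\tilde b=0$. But $M(0,0)=0$, so $y=0$, a contradiction.

Therefore $t\ne0$. The first component of $H(\xi)=0$ now gives $\ell(\xi)=0$, that is, $y/t=v_0$. The equation $C(\xi/t)=0$ leaves only finitely many possibilities for $(b,s)/t$. Together with (4.6), this shows that $\xi_1^{(j)}$ represents the empty word.

By (4.6), $\xi_k^{(j)}\to0$ as $j\to\infty$ for each fixed $k$. Induction using Lemma 4.3 shows that a subsequence of $\xi_{k+1}^{(j)}$ represents an admissible word of length $k$. There are thus admissible words of every length, and an infinite solution exists. This proves (1).

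For (2), note that the graph of $F$ and the point $u$ are definable by first-order formulas over the ordered field $\mathbb R$ with integer coefficients. For given $\mathcal A$ and $k$, the statement $Z_k=Z_{k+1}$ is therefore decidable by Tarski's theorem [15]. If $f$ existed, then by (1.2) testing this statement at $k=f(\mathcal A)$ would decide whether $\nu(\mathcal A)<\infty$. This contradicts (1). $\square$

## 5. Higher-order Markov chains.

In [13] the method is applied to *transition probability tensors*, that is, nonnegative tensors $\mathcal P$ with $\sum_{i_1}p_{i_1i_2\dots i_m}=1$ for all $i_2,\dots,i_m$. This normalization does not make termination easier to analyze.

COROLLARY 5.1. *Theorems 3.3 and 4.5 remain true when symmetric tensors with positive integer entries are replaced by transition probability tensors with positive rational entries. For $m=3$ these tensors may also be required to be symmetric.*

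*Proof.* Let $\mathcal A_c$ be the tensor (3.1) of order $3$, so that $K=12|c|$. The operator $\sum_i\partial/\partial x_i$ annihilates $c\circ\delta$. Hence $\sum_{i_1}A_{i_1i_2i_3}=2nK$, and

$$p_{i_1\dots i_m}=\frac{A_{i_1i_2i_3}}{2nK}$$

defines a positive rational transition probability tensor of order $m$. It is symmetric if $m=3$.

On $\Delta$, the vector $\mathcal Px^{m-1}$ is a positive multiple of the bracketed vector in (3.4), with $a=\nabla c/K$. Thus Lemma 3.1 holds for $\mathcal P$, with $W\equiv K$ and $d=m-1$. The subsequent proofs use the iteration only through that lemma. $\square$

## 6. Conclusions.

The bound $n-1$ for finite termination extends from matrices to irreducible nonnegative tensors when termination has positive probability. Otherwise the stopping times can be unbounded, already for a positive $3\times3\times3$ tensor. For $m\ge3$ and $n\ge116$, their boundedness is undecidable even for symmetric positive integer tensors. These statements concern the exact stopping rule of [13]. With a positive tolerance, the method always stops on a positive tensor, by Theorem 1.1.

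Two questions remain open. First, we have not tried to minimize the number $116$. Proposition 2.3 shows only that, for positive tensors, it cannot be lowered to $2$. Second, Theorem 4.5 quantifies over all real starting vectors. For one given rational starting vector we have proved PSPACE-hardness, but we do not know whether termination is decidable.
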